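# A Short Proof of the Utility Guarantee for Differentially Private Iterative Gradient Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Wang and Gu [2019], the utility guarantee for differentially private iterative gradient hard thresholding. Existing analyses that allow an arbitrary condition number $\kappa$ first develop an expansion, concavity or descent lemma for the thresholding operator. We replace this stage by one count and the triangle inequality. We assume the sparse eigenvalue condition only at the working sparsity $s$, a small enough step size, and $s=\Omega(\kappa^2s^*)$ at the usual step size, where $s^*$ is the true sparsity. The resulting bound is explicit and holds for every noise level and every number of iterations. It yields the formula of Wang and Gu when the algorithm starts at zero, $s=\Theta(\kappa^2s^*)$, and the sample size is large enough. We show that the last two conditions, which their statement leaves implicit, cannot be dropped.

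## 1 Introduction

Sparse learning seeks a parameter $\boldsymbol\theta^*\in\mathbb R^d$ with $s^*\ll d$ nonzero entries, given a sample $S=\{\mathbf z_1,\dots,\mathbf z_n\}$. A standard estimator approximately solves

$$\min_{\boldsymbol\theta\in\mathbb R^d}L_S(\boldsymbol\theta):=\frac1n\sum_{i=1}^n\ell(\boldsymbol\theta;\mathbf z_i)\quad\text{subject to}\quad\|\boldsymbol\theta\|_0\le s.\tag{1.1}$$

When the examples are sensitive, one also asks for differential privacy [Dwork *et al.*, 2006]: changing one example should barely change the distribution of the output.

Wang and Gu [2019] achieve this by adding Gaussian noise to each gradient in iterative hard thresholding, and they call the algorithm DP-IGHT. Their main result, Theorem 5.4 of that paper, says that DP-IGHT converges linearly to a neighborhood of $\boldsymbol\theta^*$. The squared error caused by privacy scales with $s^*\log d$ rather than $d$.

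The obstacle in proving this is that hard thresholding can move a point away from $\boldsymbol\theta^*$. Our argument puts the discarded true coordinates back. There are at most $s^*$ of them, and none is larger than any of the at least $s-s^*$ false coordinates that were kept. The false coordinates are themselves part of the new error. Putting the true ones back therefore changes that error by only a small fraction of its own norm, and what remains is an ordinary gradient step.

Our contributions are the following.

- We prove the linear convergence and the utility guarantee in this way (Theorem 5.2 and Corollary 5.4). The proof uses no objective values and no result from the hard thresholding literature.
- We use sparse eigenvalues of order $s$, as in the statement of Wang and Gu. The standard analyses assume order at least $2s$. Our only lemma closes this gap, and it is immediate under the customary order $2s+s^*$.
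- With a few more lines, we lower the factor $\kappa^3$ in the privacy error to $\kappa^2$, under the same conditions and a larger lower bound on $n$ (Proposition 5.6). The main proof does not depend on this.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. A vector is $k$-sparse if it has at most $k$ nonzero entries. The vector $\mathbf v_J$ agrees with $\mathbf v$ on the index set $J$ and is zero elsewhere. The support of $\boldsymbol\theta^*$ is $I^*$, with $1\le|I^*|=s^*\le s\le d$.

## 2 Related Work

The proceedings version of [Wang and Gu, 2019] contains no proofs, and we have not seen its supplement. We therefore compare with the published analyses of hard thresholding from which a proof can be assembled. Other private variants, such as that of Cai *et al.* [2021], randomize the selection of coordinates and are different algorithms.

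Blumensath and Davies [2009] restrict each step to the union of the new and true supports and apply the triangle inequality, as we do. Their estimate loses a factor of 2 per step, so it needs a small condition number. Jain *et al.* [2014] reached arbitrary $\kappa$ by taking $s\gtrsim\kappa^2s^*$ and following the objective value through several combinations of supports. Two simpler routes came later, and they are the simplest that we know.

The first route bounds the expansion of the distance to $\boldsymbol\theta^*$ under thresholding [Li *et al.*, 2016, Lemma 3.3; Shen and Li, 2018, Theorem 1]. Shen and Li split the coordinates into four blocks, optimize over the target vector, solve a quadratic inequality, and finally compare kept and discarded entries. The second route bounds the relative concavity of the operator [Liu and Barber, 2020], which de Vazelhes *et al.* [2025] turn into a three-point lemma. It controls objective values, from which the parameter error must then be extracted. Both routes remain in use [Zhou *et al.*, 2026; Yang and Sun, 2026]. Table 1 summarizes the comparison.

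| Analysis | Result developed for thresholding | Quantity tracked | Order of curvature assumed |
|---|---|---|---|
| Jain *et al.* | Projection lemma and support-wise descent estimates | Objective | $2s+s^*$ |
| Li *et al.*; Shen and Li | Expansion bound | Distance or objective | At least $2s+s^*$ |
| Liu and Barber; de Vazelhes *et al.* | Relative concavity; three-point lemma | Distance and objective | At least $2s$ |
| This paper | Only the count (6.2) | Distance | $s$ |

Table 1: Analyses of iterative hard thresholding that allow any condition number.

Our ingredients have precedents. The count (6.2) is the last step of Shen and Li's proof, and the same comparison underlies the lemmas of Jain *et al.* and of Liu and Barber. Our point is that this step suffices on its own. Shen and Li also note that the lemma of Jain *et al.* and the triangle inequality give an expansion bound, which they set aside because it depends on $d$. Our step can be seen as that remark carried out on the index set of Blumensath and Davies, where $d$ disappears.

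The averaging in Lemma 6.1 adapts [Koiran and Zouzias, 2014, Theorem 1]; see also [Oliveira, 2016]. The splitting of the noise in Appendix A is standard in stochastic optimization [Lan, 2012].

## 3 Preliminaries

**Definition 3.1** (Sparse eigenvalue condition). A twice differentiable $f:\mathbb R^d\to\mathbb R$ satisfies this condition at order $s$, with parameters $0<\mu\le\beta$, if
$$\mu\|\mathbf v\|^2\le\mathbf v^\top\nabla^2f(\boldsymbol\theta)\mathbf v\le\beta\|\mathbf v\|^2$$
for every $\boldsymbol\theta$ and every $s$-sparse $\mathbf v$. We set $\kappa=\beta/\mu$.

We do not assume convexity. The proofs use the condition only on the segments joining $\boldsymbol\theta^*$ to the iterates.

**Definition 3.2** (Zero-concentrated differential privacy [Bun and Steinke, 2016]). A mechanism is $\rho$-zCDP if, for every $\alpha>1$, its output distributions on any two adjacent samples have Rényi divergence of order $\alpha$ at most $\rho\alpha$.

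Bun and Steinke show that adding $N(0,\sigma^2\mathbf I)$ noise to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. They also show that these parameters add under adaptive composition and are preserved by post-processing. We use these facts only to explain the choice of $\sigma$.

## 4 Algorithmic Framework

The operator $\mathcal H_s$ keeps $s$ entries of largest magnitude, with ties broken by a fixed rule, and sets the others to zero.

**Algorithm 1** (DP-IGHT [Wang and Gu, 2019]). Given $s,\eta,\sigma,T$ and $\boldsymbol\theta_0$, compute
$$\boldsymbol\theta_t=\mathcal H_s\big(\boldsymbol\theta_{t-1}-\eta(\nabla L_S(\boldsymbol\theta_{t-1})+\mathbf u_t)\big),\qquad t=1,\dots,T,$$
where the $\mathbf u_t\sim N(0,\sigma^2\mathbf I)$ are independent of each other and of $S$. Return $\boldsymbol\theta_T$.

If $\nabla L_S$ has sensitivity $\Delta$, the algorithm is $T\Delta^2/(2\sigma^2)$-zCDP. For $G$-Lipschitz losses, Wang and Gu take $\sigma^2=TG^2/(n^2\rho)$. When adjacency means replacing an example, $\Delta\le2G/n$, so this calculation gives $2\rho$-zCDP. Doubling $\sigma^2$ gives $\rho$-zCDP and at most doubles the privacy terms below. We keep their value of $\sigma^2$.

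Our utility proof does not use the Lipschitz hypothesis. This matters because a function with $\mu>0$ cannot be Lipschitz on all of $\mathbb R^d$, although its gradient can have bounded sensitivity.

## 5 Main Results

We first bound the error for arbitrary $\sigma$ and $T$, and then substitute the parameters of Wang and Gu. All expectations are over the Gaussian noise, with $S$ fixed. The randomness of $S$ enters only through the following condition.

**Condition 5.1.** With probability at least $1-\gamma$ over $S$, we have $\|\nabla L_S(\boldsymbol\theta^*)\|_\infty\le\varepsilon$, where $\varepsilon=\varepsilon(n,\gamma)$.

### 5.1 Results for Generic Model

**Theorem 5.2.** Let $L_S$ satisfy the sparse eigenvalue condition at order $s$, let $\boldsymbol\theta_0$ be $s$-sparse, and suppose that
$$0<\eta\le\frac1{4\beta},\qquad s\ge\frac{16s^*}{(\eta\mu)^2}.\tag{5.1}$$
Then, for every $\sigma>0$ and $t\ge0$,
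$$\big(\mathbb E\|\boldsymbol\theta_t-\boldsymbol\theta^*\|^2\big)^{1/2}\le\Big(1-\frac{\eta\mu}2\Big)^t\|\boldsymbol\theta_0-\boldsymbol\theta^*\|+\frac{\sqrt{8s}}\mu\Big(\|\nabla L_S(\boldsymbol\theta^*)\|_\infty+\sigma\sqrt{6\log d}\Big).\tag{5.2}$$

**Remark 5.3.** For $\eta=1/(4(\beta+\mu))$ we have $\eta\mu\ge1/(8\kappa)$. Hence (5.1) holds whenever $s\ge1024\kappa^2s^*$, and the initial error contracts by a factor of at most $1-1/(16\kappa)$ per step. This is the linear convergence asserted by Wang and Gu. If $\boldsymbol\theta_0$ is dense, the theorem applies from the $s$-sparse iterate $\boldsymbol\theta_1$ onward.

### 5.2 Implications for Private Estimation

The theorem of Wang and Gu contains two logarithms: $\log A$ in the number of iterations and $\log B$ in the error. We name their arguments, together with the scale $\Lambda$ of the privacy error:
$$A=\frac{\rho n^2\mu^2\|\boldsymbol\theta^*\|^2}{\kappa^2G^2s\log d},\qquad B=\frac{\rho n\mu\|\boldsymbol\theta^*\|}{s^*\kappa G},\qquad\Lambda=\frac{G^2s\log d}{n^2\mu^2\rho}.$$

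**Corollary 5.4** (The theorem of Wang and Gu). Let $L_S$ satisfy Condition 5.1 and the sparse eigenvalue condition at order $s\ge1024\kappa^2s^*$. Let $\boldsymbol\theta_0$ be zero, or any $s$-sparse vector with $\|\boldsymbol\theta_0-\boldsymbol\theta^*\|\le\|\boldsymbol\theta^*\|$. Suppose that $A>1$, and take
$$\eta=\frac1{4(\beta+\mu)},\qquad T=\lceil16\kappa\log A\rceil,\qquad\sigma^2=\frac{TG^2}{n^2\rho}.$$
Then, with probability at least $1-\gamma$,
$$\mathbb E\|\boldsymbol\theta_T-\boldsymbol\theta^*\|^2\le\frac{24s\varepsilon^2}{\mu^2}+\Big(144T+\frac{3\kappa^2}A\Big)\Lambda.\tag{5.3}$$
If also $s\le c\kappa^2s^*$ and $3\kappa\le A\le B^3$, then on the same event
$$\mathbb E\|\boldsymbol\theta_T-\boldsymbol\theta^*\|^2\le24c\,\frac{\kappa^2s^*}{\mu^2}\varepsilon^2+7350c\,\frac{\kappa^3G^2s^*\log d}{n^2\mu^2\rho}\log\frac{\rho n\mu\|\boldsymbol\theta^*\|}{s^*\kappa G}.\tag{5.4}$$

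**Remark 5.5.** Inequality (5.4) is the bound in [Wang and Gu, 2019, Theorem 5.4]. Their statement does not specify $\boldsymbol\theta_0$, and it omits the conditions $s=O(\kappa^2s^*)$ and $3\kappa\le A\le B^3$. Since $A\propto n^2$ and $B^3\propto n^3$, the latter holds for all large $n$ when the other parameters are fixed. These conditions do not come from our method. Appendix B shows that (5.4) fails, for every choice of absolute constants, if any one of the three inequalities is dropped. Bound (5.3) needs none of them.

The noise term can be sharpened by using the fact that the noise has mean zero.

**Proposition 5.6.** Under the assumptions of Theorem 5.2,
$$\mathbb E\|\boldsymbol\theta_t-\boldsymbol\theta^*\|^2\le\Big(1-\frac{3\eta\mu}4\Big)^t\|\boldsymbol\theta_0-\boldsymbol\theta^*\|^2+\frac{11s}{\mu^2}\|\nabla L_S(\boldsymbol\theta^*)\|_\infty^2+\frac{64\eta s\sigma^2\log d}\mu.$$
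Consequently, under all the conditions of Corollary 5.4 and $A\ge3\kappa^4$, inequality (5.4) holds with $\kappa^2$ in place of $\kappa^3$.

## 6 Proofs of the Main Results

Write $\mathbf e_t=\boldsymbol\theta_t-\boldsymbol\theta^*$, $\mathbf g=\nabla L_S(\boldsymbol\theta^*)$ and $a=\eta\mu/4$. By (5.1), we have $a\le1/16$ and $s^*/s\le a^2$.

**Lemma 6.1** (A gradient step contracts). Under the assumptions of Theorem 5.2, if $\boldsymbol\theta$ is $s$-sparse, $J\supseteq I^*$ and $|J|\le s+s^*$, then
$$\big\|[\boldsymbol\theta-\boldsymbol\theta^*-\eta(\nabla L_S(\boldsymbol\theta)-\mathbf g)]_J\big\|\le(1-3a)\|\boldsymbol\theta-\boldsymbol\theta^*\|.\tag{6.1}$$

With sparse eigenvalues of the customary order $2s+s^*$, this follows at once from the mean value inequality. Indeed, on the at most $2s+s^*$ coordinates involved, $\mathbf I-\eta\nabla^2L_S$ then has spectrum in $[0,1-4a]$. Section 6.2 proves the lemma from order $s$.

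### 6.1 Proof of Theorem 5.2

Fix $t\ge1$. Let $\mathbf b=\boldsymbol\theta_{t-1}-\eta(\nabla L_S(\boldsymbol\theta_{t-1})+\mathbf u_t)$, and let $K$ be the set of $s$ kept coordinates, so that $\boldsymbol\theta_t=\mathbf b_K$. Let $\mathbf r=\mathbf b_{I^*\setminus K}$ collect the discarded true coordinates, and put $k=|I^*\setminus K|\le s^*$.

The set $K\setminus I^*$ has $s-s^*+k$ elements. At each of them, $\mathbf e_t$ equals a kept entry of $\mathbf b$, and so is at least $\|\mathbf r\|_\infty$ in magnitude. Therefore
$$\|\mathbf r\|^2\le\frac k{s-s^*+k}\|\mathbf e_t\|^2\le\frac{s^*}s\|\mathbf e_t\|^2\le a^2\|\mathbf e_t\|^2.\tag{6.2}$$

Putting $\mathbf r$ back gives a gradient step restricted to $J=K\cup I^*$:
$$\mathbf e_t+\mathbf r=[\mathbf b-\boldsymbol\theta^*]_J=[\mathbf e_{t-1}-\eta(\nabla L_S(\boldsymbol\theta_{t-1})-\mathbf g)]_J-\eta[\mathbf g+\mathbf u_t]_J.\tag{6.3}$$
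Take norms, using (6.2) on the left, and (6.1) and $|J|\le2s$ on the right:
$$(1-a)\|\mathbf e_t\|\le(1-3a)\|\mathbf e_{t-1}\|+\eta\sqrt{2s}\,\big(\|\mathbf g\|_\infty+\|\mathbf u_t\|_\infty\big).\tag{6.4}$$

It remains to average and iterate. Jensen's inequality gives
$$\exp\frac{\mathbb E\|\mathbf u_t\|_\infty^2}{4\sigma^2}\le\sum_{i=1}^d\mathbb E\exp\frac{u_{t,i}^2}{4\sigma^2}=\sqrt2\,d\le d^{3/2},$$
so $\mathbb E\|\mathbf u_t\|_\infty^2\le6\sigma^2\log d$. Let $R_t=(\mathbb E\|\mathbf e_t\|^2)^{1/2}$, and let $D$ be the second summand on the right of (5.2). Minkowski's inequality turns (6.4) into
$$(1-a)R_t\le(1-3a)R_{t-1}+2aD,\qquad\text{that is,}\qquad R_t-D\le\frac{1-3a}{1-a}(R_{t-1}-D).$$
The ratio lies in $[0,1-2a]$, so $R_t\le(1-2a)^tR_0+D$. This is (5.2). ∎

### 6.2 Proof of Lemma 6.1

Let $\mathbf H$ be a Hessian of $L_S$, and let $\mathbf M=\mathbf I-\eta\mathbf H$. Take a unit vector $\mathbf v$ with $m>s$ nonzero entries and a uniformly random $s$-subset $U$ of its support. Both
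$$p=\frac ms\,\mathbb E_U[\mathbf v_U^\top\mathbf H\mathbf v_U]\qquad\text{and}\qquad q=\sum_iH_{ii}v_i^2$$
lie in $[\mu,\beta]$. An index belongs to $U$ with probability $s/m$, and a pair of indices with probability $s(s-1)/(m(m-1))$. Hence $p=q+\frac{s-1}{m-1}(\mathbf v^\top\mathbf H\mathbf v-q)$, which rearranges to
$$\mathbf v^\top\mathbf H\mathbf v=p+\frac{m-s}{s-1}(p-q).$$

If $m\le s+s^*$, this gives $\eta\mathbf v^\top\mathbf H\mathbf v\ge4a-\frac{s^*}{4(s-1)}\ge3a$. If $m\le2(s+s^*)$, then $\frac{m-s}{s-1}\le2$, and it gives $\eta\mathbf v^\top\mathbf H\mathbf v\le3\eta\beta\le3/4$. Both conclusions hold by assumption when $m\le s$. Thus, for any $(s+s^*)$-sparse $\mathbf x$ and $\mathbf y$,
$$\begin{aligned}2\mathbf y^\top\mathbf M\mathbf x&=\mathbf x^\top\mathbf M\mathbf x+\mathbf y^\top\mathbf M\mathbf y-(\mathbf y-\mathbf x)^\top\mathbf M(\mathbf y-\mathbf x)\\&\le(1-3a)(\|\mathbf x\|^2+\|\mathbf y\|^2)-\tfrac14\|\mathbf y-\mathbf x\|^2.\end{aligned}\tag{6.5}$$

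Now take $\mathbf x=\boldsymbol\theta-\boldsymbol\theta^*$, which we may assume is nonzero, and any $\mathbf y$ supported on $J$ with $\|\mathbf y\|=\|\mathbf x\|$. The scalar mean value theorem gives a Hessian on the segment from $\boldsymbol\theta^*$ to $\boldsymbol\theta$ for which
$$\langle\mathbf y,\mathbf x-\eta(\nabla L_S(\boldsymbol\theta)-\mathbf g)\rangle=\mathbf y^\top\mathbf M\mathbf x\le(1-3a)\|\mathbf x\|^2.$$
Maximizing over $\mathbf y$ and dividing by $\|\mathbf x\|$ proves (6.1). ∎

### 6.3 Proof of Corollary 5.4

Theorem 5.2 applies by Remark 5.3. On the event in Condition 5.1, square (5.2) and use $(x+y+z)^2\le3(x^2+y^2+z^2)$:
$$\mathbb E\|\mathbf e_T\|^2\le3\exp(-\eta\mu T)\|\boldsymbol\theta^*\|^2+\frac{24s\varepsilon^2}{\mu^2}+144T\Lambda.$$
Since $\eta\mu T\ge2\log A$ and $\|\boldsymbol\theta^*\|^2=A\kappa^2\Lambda$, this gives (5.3).

If $A\ge3\kappa$, then $\log A\ge1$, $T\le17\kappa\log A$ and $3\kappa^2/A\le\kappa$. The last term of (5.3) is then at most $2450\kappa\Lambda\log A$. Substituting $s\le c\kappa^2s^*$ and $\log A\le3\log B$ gives (5.4). ∎

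## 7 Conclusions

The utility guarantee for DP-IGHT follows from comparing the discarded true coordinates with the error of the iterate that discards them. This comparison and the triangle inequality reduce a step of hard thresholding to a restricted gradient step. For $s=\Omega(\kappa^2s^*)$ and the usual step size, sparse eigenvalues of order $s$ are enough to make that step contract.

## A Proof of Proposition 5.6

Put $\mathbf x=\mathbf e_{t-1}$ and $\mathbf y=\mathbf e_t$, and let $\mathbf h=\mathbf y-\mathbf x$. Both $\mathbf y$ and $\mathbf h$ are $2s$-sparse, and $\mathbf y$ is supported on $J$. Taking the inner product of (6.3) with $2\mathbf y$, and using (6.2) and the mean value theorem, gives
$$(2-2a)\|\mathbf y\|^2\le2\mathbf y^\top\mathbf M\mathbf x-2\eta\langle\mathbf y,\mathbf g+\mathbf u_t\rangle.$$
By (6.5),
$$(1+a)\|\mathbf y\|^2+\tfrac14\|\mathbf h\|^2\le(1-3a)\|\mathbf x\|^2-2\eta\langle\mathbf y,\mathbf g\rangle-2\eta\langle\mathbf h,\mathbf u_t\rangle-2\eta\langle\mathbf x,\mathbf u_t\rangle.$$
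The last term has mean zero, because $\mathbf x$ is integrable and independent of $\mathbf u_t$. Young's inequality bounds the other two inner products:
$$2\eta|\langle\mathbf y,\mathbf g\rangle|\le a\|\mathbf y\|^2+\frac{2s\eta^2}a\|\mathbf g\|_\infty^2,\qquad2\eta|\langle\mathbf h,\mathbf u_t\rangle|\le\tfrac14\|\mathbf h\|^2+8s\eta^2\|\mathbf u_t\|_\infty^2.$$
Hence
$$R_t^2\le(1-3a)R_{t-1}^2+\frac{2s\eta^2}a\|\mathbf g\|_\infty^2+48s\eta^2\sigma^2\log d.$$
Summing the geometric series proves the first claim.

Now take the parameters of Corollary 5.4 and $A\ge3\kappa^4$. The initial term is at most $A^{-3/2}\|\boldsymbol\theta^*\|^2=\kappa^2\Lambda/\sqrt A\le\Lambda$. The noise term is $64\eta\mu T\Lambda\le272\Lambda\log A$. Their sum is at most $819\Lambda\log B$, and $s\le c\kappa^2s^*$ gives the second claim. ∎

## B The Side Conditions in (5.4) Cannot Be Dropped

Allow arbitrary positive absolute constants in $\eta=C_1/(\beta+\mu)$, in $s\ge C_2\kappa^2s^*$, in $T=\lceil C_3\kappa\log A\rceil$, and in (5.4). Take $s=d\ge2$ and $\boldsymbol\theta_0=\mathbf 0$. Let $\boldsymbol\theta^*$ be supported on the first coordinate, and let
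$$L_S(\boldsymbol\theta)=\frac\mu2(\theta_1-\theta_1^*)^2+\frac\beta2\sum_{i\ge2}\theta_i^2.$$
Then $s^*=1$ and $\varepsilon=0$. Like every loss with $\mu>0$, this one is not globally Lipschitz. Its gradient has sensitivity zero, so any $G>0$ is valid for calibrating the noise.

The bias of the first coordinate and the noise of the last step give
$$\mathbb E\|\mathbf e_T\|^2\ge(1-\eta\mu)^{2T}\|\boldsymbol\theta^*\|^2+\eta^2\sigma^2d.\tag{B.1}$$
Since $A=B^2/(\rho d\log d)$, we can prescribe $A$ and $B$ independently by choosing $\rho$ and $\|\boldsymbol\theta^*\|$. Each of the following cases violates just one of the three side conditions.

1. **Without $s=O(\kappa^2s^*)$.** Take $\kappa=1$, $A=B=3$ and $d\to\infty$. The second term of (B.1) exceeds the right side of (5.4) by a factor of order $d/\log d$.
2. **Without $A\ge3\kappa$.** Take $A=B=3$, $d=\lceil C_2\kappa^2\rceil$ and $\kappa\to\infty$. Then $(1-\eta\mu)^{2T}\to3^{-2C_1C_3}$. The first term of (B.1) is therefore of order $\kappa^2\Lambda$, while the right side of (5.4) is $O(\kappa\Lambda)$.
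3. **Without $A\le B^3$.** Take $\kappa=1$, $d=\max\{2,\lceil C_2\rceil\}$, $A=3$ and $B<1$. The right side of (5.4) is negative.
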